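# A maxiset-optimal test for signal detection in inverse problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Two procedures with the same minimax rate can behave very differently away from the least favourable signals. The maxiset approach (Kerkyacharian and Picard, 2002) measures this difference: one fixes a rate and looks for all the signals on which a procedure attains it. In estimation, it explains why thresholding outperforms linear methods (Cohen et al., 2001). It also leads to the search for the best possible maxiset within a class of procedures (Autin et al., 2006). This paper carries out that search for signal detection.

We work in the Gaussian sequence model
$$y_k=b_k\theta_k+\varepsilon\xi_k,\qquad k\ge1. \tag{1}$$
Here $\theta\in\ell_2$ is an unknown real sequence with norm $\|\theta\|$, $\varepsilon>0$ is the noise level, and the $\xi_k$ are independent standard Gaussian variables. The sequence $(b_k)$ is known, positive and non increasing. In an inverse problem it consists of the singular values of the operator. We wish to test $\theta=0$ against $\|\theta\|\ge r_\varepsilon$. For the minimax theory of this problem, see Baraud (2002), Ingster and Suslina (2003), Ingster et al. (2012) and Laurent et al. (2011, 2012).

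Autin et al. (2018), hereafter ACFM, introduced *robust maxisets* for tests. These consist of the signals that are still detected at the prescribed rate after any number of their first coefficients has been removed. Their main result, Theorem 3.2, describes the robust maxisets of two $\chi^2$ tests by a condition on the tail energy of the signal. With a different definition, Ermakov (2017, 2018) obtained the Besov spaces $B^s_{2,\infty}$ as maxisets of many quadratic tests.

One expects that other tests do better, since quadratic statistics are suboptimal for sparse signals (Lepski and Spokoiny, 1999; Ingster et al., 2012). More recent work gives detection radii for prescribed sets of alternatives (Chhor et al., 2022; Abdalla et al., 2026). In a finite-dimensional model with $b_k=1$, Kock and Preinerstorfer (2023) construct a test whose consistency set contains those of all $p$-norm tests. To our knowledge, it has not been determined how large a robust maxiset can be, or whether a single test attains the largest one. In this paper we

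- construct a test, based on a weighted sum of the variables $\exp(y_k^2/6\varepsilon^2)$, and characterize its robust maxiset for every sequence $(b_k)$;
- prove that, up to constants, this maxiset contains that of every test whose power is monotone in a natural sense, under a condition on $(b_k)$ that covers moderately, severely and extremely ill-posed problems;
- determine, for polynomial rates, exactly which operators give a strict gain over the maxisets of ACFM, and exactly which admit a best test among all tests.

Section 2 recalls the framework and defines the procedures. Section 3 contains the main results (Theorems 3.1 to 3.3). Section 4 compares the new test with the inverse and direct approaches. We conclude in Section 5, and the proofs are gathered in Section 6.

## 2 Signal detection and robust maxisets

### 2.1 The maxiset point of view

Fix $\alpha,\beta\in(0,1/2)$. A *procedure* is a family $\Delta=(\Delta_\varepsilon)_{\varepsilon>0}$ of tests with $\mathbb P_0(\Delta_\varepsilon=1)\le\alpha$. We say that $\Delta_\varepsilon$ *detects* $\theta$ if $\mathbb P_\theta(\Delta_\varepsilon=0)\le\beta$, and that it *misses* $\theta$ if $\mathbb P_\theta(\Delta_\varepsilon=0)>1/2$. The decimated signals, or *tails*, of $\theta$ are $\theta^{(-n)}=(\theta_k\mathbf 1_{\{k>n\}})_k$ for $n\ge0$.

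A *rate* is a family $r=(r_\varepsilon)_{\varepsilon>0}$ of positive numbers. We also write $r(\varepsilon)$ for $r_\varepsilon$, and set $r(0)=0$. A rate is *regular* if $r_\varepsilon$ is strictly increasing and $r_\varepsilon/\varepsilon$ is non increasing in $\varepsilon$. A regular rate satisfies
$$r(t\varepsilon)\le\max(1,t)\,r(\varepsilon)\qquad(t>0). \tag{2}$$

**Definition 2.1.** The robust maxiset of $\Delta$ at the rate $r$ is
$$MS^{dec}(\Delta,r)=\big\{\theta\in\ell_2:\ \forall n\ge0,\ \forall\varepsilon>0,\ \ \|\theta^{(-n)}\|\ge r_\varepsilon\Rightarrow\Delta_\varepsilon\text{ detects }\theta^{(-n)}\big\}.$$
Its *maxispace* is $\mathcal M(\Delta,r)=\bigcup_{R\ge1}MS^{dec}(\Delta,Rr)$.

The first set is the one studied by ACFM, except that they take $\varepsilon\in(0,1)$. For an increasing rate this makes no difference to signals with $\|\theta\|<r_1$, and hence none to the maxispace. A strict inclusion between maxispaces is a gain that no constant factor in the rate can make up.

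The operator will enter through
$$V_k=\sum_{i\le k}b_i^{-4}\qquad\text{and}\qquad N_k=b_k^4V_k\in[1,k].$$
One may think of $N_k$ as the effective dimension at frequency $k$. It is of order $k$ when $b_k\asymp k^{-t}$, and it is bounded when $b_k\asymp e^{-tk}$ with $t>0$.

### 2.2 Inverse and direct approaches

Fix $C_\alpha\ge\sqrt{2/\alpha}$. We call a procedure *quadratic* if it rejects when
$$\sum_kh_kb_k^{-2}(y_k^2-\varepsilon^2)>C_\alpha\varepsilon^2\Big(\sum_kh_k^2b_k^{-4}\Big)^{1/2}. \tag{3}$$
The filter $h$ may depend on $\varepsilon$. It is non negative and non increasing, and the sum on the right must be finite. Given cut-offs $D=(D_\varepsilon)$, the inverse procedure $\Delta^{IP}$ uses $h_k=\mathbf 1_{\{k\le D_\varepsilon\}}$ and the direct procedure $\Delta^{DP}$ uses $h_k=b_k^2\mathbf 1_{\{k\le D_\varepsilon\}}$. Set
$$\mathcal F^{dec}_{r,D}(C)=\Big\{\theta\in\ell_2:\ \forall\varepsilon,\ \sum_{k>D_\varepsilon}\theta_k^2<r_\varepsilon^2-C\varepsilon^2\sqrt{V_{D_\varepsilon}}\Big\}.$$
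Theorem 3.2 of ACFM provides constants $C_{\min}$ and $C_{\max}$ such that
$$\mathcal F^{dec}_{r,D}(C_{\max})\subset MS^{dec}(\Delta^{IP},r)\subset\mathcal F^{dec}_{\sqrt2r,D}(C_{\min}) \tag{4}$$
whenever the first set is not empty. Its second part concerns $\Delta^{DP}$ when separation is measured on $b\theta=(b_k\theta_k)_k$. That part is (4) for the signal $b\theta$ in the model with unit singular values, a model which our results also cover.

### 2.3 The exponential approach

Let $v=v_\varepsilon>0$ be a tuning parameter, and put
$$\psi(x)=\sqrt{2/3}\,e^{x^2/6}-1,\qquad w_k=\frac{b_k^{-2}\sqrt v}{v+V_k}.$$
The *exponential procedure* is
$$\Delta^{EP}_\varepsilon=\mathbf 1_{\{U_\varepsilon>\alpha^{-1/2}\}},\qquad U_\varepsilon=\sum_{k\ge1}w_k\,\psi(y_k/\varepsilon). \tag{5}$$
The series converges almost surely and the test has level $\alpha$ (Proposition 6.2).

The function $1+\psi$ is the likelihood ratio of $\mathcal N(0,3/2)$ to $\mathcal N(0,1)$. Weighted sums of centred one-dimensional likelihood ratios are a classical device of Ingster (see Ingster and Suslina, 2003), where they are fitted to a given set of alternatives. Here one function $\psi$ serves for all signals.

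## 3 The exponential procedure and its maxiset performance

### 3.1 An enlargement of the tail condition

Our first result has the same generality as the first inclusion in (4). It shows that the coefficients which stand out from the noise can be left out of the tail.

**Definition 3.1.** For cut-offs $D_\varepsilon\ge1$ and $C>0$, let $\mathcal W^{dec}_{r,D}(C)$ be the set of $\theta\in\ell_2$ such that, for all $\varepsilon$,
$$\sum_{k>D_\varepsilon}\theta_k^2\,\mathbf 1_{\{b_k^2\theta_k^2\le C\varepsilon^2\log(V_k/V_{D_\varepsilon})\}}<r_\varepsilon^2-C\varepsilon^2\sqrt{V_{D_\varepsilon}}.$$

**Theorem 3.1.** *There is a constant $C_1=C_1(\alpha,\beta)$ such that, for all $b$, $r$ and $D$, the procedure (5) with $v_\varepsilon=V_{D_\varepsilon}$ satisfies*
$$\mathcal F^{dec}_{r,D}(C_1)\subset\mathcal W^{dec}_{r,D}(C_1)\subset MS^{dec}(\Delta^{EP},r).$$

The proof treats each $\varepsilon$ separately, so the result also holds with $\varepsilon$ restricted to $(0,1)$. Thresholds that grow logarithmically beyond the cut-off already appear in the wavelet tests of Spokoiny (1996).

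### 3.2 A characterization of the robust maxiset

The whole maxiset is described by the Orlicz norm
$$|\theta|_*=\inf\Big\{\eta>0:\ \sum_{k\ge1}N_k^{-1/2}\big(e^{b_k^2\theta_k^2/\eta^2}-1\big)\le1\Big\}. \tag{6}$$
This norm depends only on the operator.

**Definition 3.2.** For a rate $r$ and $C>0$, set
$$\mathcal H^{dec}_r(C)=\Big\{\theta\in\ell_2:\ \forall n\ge0,\ \ \|\theta^{(-n)}\|\le r\big(|\theta^{(-n)}|_*/C\big)\Big\},\qquad\mathcal H_r=\bigcup_{R\ge1}\mathcal H^{dec}_{Rr}(1).$$

**Theorem 3.2.** *Let $\delta\in(0,1/2]$. There are positive constants $L=L(\alpha,\beta,\delta)$ and $c=c(\alpha)$ with the following property. For every $b$ and every regular rate $r$, the procedure (5) with*
$$v_\varepsilon=\big(r_\varepsilon/(L\varepsilon)\big)^4 \tag{7}$$
*satisfies*
$$\mathcal H^{dec}_r(L)\subset MS^{dec}\big(\Delta^{EP},(1+\delta)r\big)\subset\mathcal H^{dec}_{(1+\delta)r}(c)\qquad\text{and}\qquad\mathcal M(\Delta^{EP},r)=\mathcal H_r.$$

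From now on $\Delta^{EP}$ is tuned by (7). The theorem needs no admissibility condition. As in (4), the two constants differ, and they act on the noise level. The additional factor on the rate can be taken arbitrarily close to $1$.

**Remark 3.1.** The weights $N_k^{-1/2}$ in (6) are not square summable, so they cannot be used in the statistic (5). The smaller weights $w_k$ suffice because of decimation. If the low frequencies do not reveal the signal, then its high-frequency tail satisfies the inequality of Definition 3.2. On such a tail, an interpolation inequality (Lemma 6.2) shows that the change of weights costs only a constant.

### 3.3 Optimality

We now show that the outer bound in Theorem 3.2 is not specific to $\Delta^{EP}$. Write $\theta'\succeq\theta$ if
$$\#\{k\le l:|\theta'_k|>\lambda\}\ge\#\{k\le l:|\theta_k|>\lambda\}\qquad\text{for all }l\ge1,\ \lambda>0.$$
This holds, for instance, if $\theta'$ is obtained from $\theta$ by changing signs, by increasing moduli, or by exchanging a coefficient with a smaller one of lower frequency.

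**Definition 3.3.** A procedure is *monotone*, with constant $\kappa\ge1$, if the following holds for all $\varepsilon>0$ and $\theta,\theta'\in\ell_2$. Whenever $\Delta_\varepsilon$ detects $\theta$ and $\theta'\succeq\theta$, it does not miss $\kappa\theta'$.

This condition puts no restriction on the form of the test statistic.

**Proposition 3.1.** *The procedure $\Delta^{EP}$ and all quadratic procedures, including $\Delta^{IP}$ and $\Delta^{DP}$, are monotone.*

The next theorem, and only that theorem, uses a regularity assumption on the operator.

**(H)** There is $A\ge1$ such that $b_l\ge b_k/A$ whenever $k\le l\le k+N_k/A$.

Assumption (H) holds if $(b_k)$ is within constant factors of a non increasing sequence that is log-convex or log-concave (Section 6.4). It thus covers $b_k\asymp k^{-t}$ and $b_k\asymp\exp(-tk^u)$ for all $t\ge0$ and $u>0$.

A *local rearrangement* of $\theta$ is a sequence $(\pm\theta_{\pi(k)})_k$, where $\pi$ is a permutation of the positive integers such that $\pi(k)/k\in[1/2,2]$ and $b_{\pi(k)}/b_k\in[1/A,A]$ for all $k$.

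**Theorem 3.3.** *Assume (H), and let $r$ be a regular rate. There is $c_A>0$, depending only on $A$ and $\alpha$, such that the following hold.*

1. *If $\Delta$ is monotone with constant $\kappa$, then $MS^{dec}(\Delta,r)\subset\mathcal H^{dec}_r(c_A/\kappa)$. Consequently*
$$\mathcal M(\Delta,r)\subset\mathcal M(\Delta^{EP},r).$$
2. *If $\Delta$ is an arbitrary procedure and $\theta\in\ell_2\setminus\mathcal M(\Delta^{EP},r)$, then some local rearrangement of $\theta$ lies outside $\mathcal M(\Delta,r)$.*

By the first item, $\Delta^{EP}$ has the largest maxispace among monotone procedures. The second item applies to any sequence space that is stable under local rearrangements, such as a Sobolev or Besov sequence space. If the maxispace of some procedure contains such a space, then so does that of $\Delta^{EP}$.

**Remark 3.2.** Let $\Delta$ be as in item 1, and tune $\Delta^{EP}$ for the rate $\tilde r_\varepsilon=r(\kappa L\varepsilon/c_A)$. Since $\mathcal H^{dec}_r(c_A/\kappa)=\mathcal H^{dec}_{\tilde r}(L)$, we get
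$$MS^{dec}(\Delta,r)\subset MS^{dec}\big(\Delta^{EP},(1+\delta)\tilde r\big).$$
For the logarithmic rates met in severely ill-posed problems, $\tilde r_\varepsilon/r_\varepsilon\to1$ as $\varepsilon\to0$. The loss in the rate is then asymptotically at most $1+\delta$.

## 4 Comparison with the inverse and direct approaches

In this section $r_\varepsilon=\varepsilon^\gamma$ with $0<\gamma<1$, and $q=\gamma/(1-\gamma)$. Assumption (H) is not needed. Let
$$\mathcal F_\gamma=\Big\{\theta\in\ell_2:\ \sup_{n\ge0}V_{n+1}^{q/4}\,\|\theta^{(-n)}\|<\infty\Big\}.$$
This is the largest space that (4) can provide, and no other filter improves on it.

**Proposition 4.1.** *Every quadratic procedure satisfies $\mathcal M(\Delta,r)\subset\mathcal F_\gamma\subset\mathcal H_r$. Moreover $\mathcal M(\Delta^{IP},r)=\mathcal F_\gamma$ for the cut-offs $D_\varepsilon=\#\{k\ge1:V_k\le\varepsilon^{4(\gamma-1)}\}$.*

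A single property of the operator decides whether the gain is strict, and also whether the competing procedures have to be restricted.

**Theorem 4.1.** *The following are equivalent.*

- *(a) $\sup_kN_k<\infty$.*
- *(b) $\mathcal F_\gamma=\mathcal H_r$.*
- *(c) The maxispace of some procedure contains the maxispaces of all procedures.*

*When they hold, the largest maxispace is $\mathcal F_\gamma$.*

Thus for $b_k\asymp\exp(-tk^u)$ with $t>0$ and $u\ge1$, the inverse test of ACFM is optimal among all tests. For $u<1$, and for $b_k\asymp k^{-t}$, the exponential test is strictly better than every quadratic procedure. In these cases, some restriction such as Definition 3.3 is necessary for an optimal test to exist.

ACFM motivate decimation by the filtering of signals. The part of $\mathcal H_r$ that withstands every filter is a space of weak Besov type. Put
$$u_{k,\varepsilon}=\varepsilon b_k^{-1}\sqrt{\log_+\big(\varepsilon^{4(1-\gamma)}V_k\big)},\qquad\mathcal W_\gamma=\Big\{\theta\in\ell_2:\ \sup_{\varepsilon>0}\ r_\varepsilon^{-2}\sum_k\min(\theta_k^2,u_{k,\varepsilon}^2)<\infty\Big\}.$$

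**Proposition 4.2.** *A signal $\theta$ belongs to $\mathcal W_\gamma$ if and only if, for some $R$, the set $MS^{dec}(\Delta^{EP},Rr)$ contains every $\theta'$ such that $|\theta'_k|\le|\theta_k|$ for all $k$.*

We finally measure the gain in the moderately ill-posed case. For $\sigma>0$ and $0<p\le2$, let
$$\mathcal B_{\sigma,p}=\Big\{\theta:\ \sup_{j\ge0}\ 2^{j\sigma}\Big(\sum_{2^j\le k<2^{j+1}}|\theta_k|^p\Big)^{1/p}<\infty\Big\}.$$
This is the Besov sequence space $B^{\sigma+1/p-1/2}_{p,\infty}$.

**Proposition 4.3.** *Let $b_k\asymp k^{-t}$ with $t\ge0$, and let $\gamma=4s/(1+4s+4t)$ with $s>0$. Then $\mathcal F_\gamma=\mathcal B_{s,2}$, and*
$$\mathcal B_{\sigma,p}\subset\mathcal F_\gamma\iff\sigma\ge s,$$
$$\mathcal B_{\sigma,p}\subset\mathcal H_r\iff\sigma\ge s-\frac{2-p}{4p}\ \text{ and }\ \sigma>\frac{4ts}{1+4t}.$$

These exponents agree with the minimax rates found class by class by Lepski and Spokoiny (1999) and Ingster et al. (2012). Here one test handles all the classes that share the rate $r$, with no logarithmic loss.

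**Remark 4.1.** In this calibration, the tail condition that ACFM obtain for the direct problem is $\sum_{k>n}b_k^2\theta_k^2=O(n^{-2(s+t)})$. Summation over dyadic blocks shows that it also defines $\mathcal B_{s,2}$. The difference between the direct and inverse approaches discussed in their Proposition 4.2 can therefore concern only constants. By Theorem 4.1, $\mathcal H_r$ is strictly larger than this common space.

## 5 Conclusion

We have characterized the robust maxiset of an explicit test by an inequality between two norms of the tails of the signal. Under (H), no monotone test has a larger maxispace. For polynomial rates, this maxispace strictly contains those of the $\chi^2$ tests exactly when the effective dimension $N_k$ is unbounded.

We have not optimized the constants, and the test depends on the target rate through (7). We leave open whether a largest monotone maxispace exists for operators that violate (H).

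## 6 Proofs

### 6.1 Technical results

For weights $a_k\in(0,1]$, set
$$\Phi_a(\theta)=\sum_ka_k\big(e^{b_k^2\theta_k^2}-1\big),\qquad|\theta|_a=\inf\{\eta>0:\Phi_a(\theta/\eta)\le1\}.$$
The function $\Phi_a$ is finite, even and convex on $\ell_2$, so $|\cdot|_a$ is a norm. This norm is non decreasing in each $|\theta_k|$ and each $a_k$, and $\Phi_a(\theta/|\theta|_a)=1$ for $\theta\ne0$. We write $\Phi_*$ and $|\cdot|_*$ when $a_k=N_k^{-1/2}=b_k^{-2}V_k^{-1/2}$. The weights of (5) satisfy
$$w_k\le N_k^{-1/2},\qquad\sum_kw_k^2=v\sum_k\frac{V_k-V_{k-1}}{(v+V_k)^2}\le v\int_0^\infty\frac{dx}{(v+x)^2}=1. \tag{8}$$

Let $\phi(x)=\int_0^1e^{sx}ds$ for $x\ge0$. Then $e^{x/2}\le\phi(x)\le e^x$ and $\phi(x)^2\le\phi(2x)$, by Jensen's inequality. Since $e^x-1=x\phi(x)$,
$$\Phi_a(\theta/\eta)=\eta^{-2}\sum_ka_kb_k^2\theta_k^2\,\phi\big(b_k^2\theta_k^2/\eta^2\big). \tag{9}$$
In particular $\eta^2\Phi_a(\theta/\eta)$ is non increasing in $\eta$. It follows that
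$$|\theta|_a^2\ge\sum_ka_kb_k^2\theta_k^2,\qquad\text{and}\qquad\Phi_a(\theta/\eta)\le|\theta|_a^2/\eta^2\ \text{ when }\eta\ge|\theta|_a. \tag{10}$$

The first proposition is the usual Chebyshev analysis of quadratic tests; compare Proposition 6.1 of ACFM. For $h\ne0$, let $Q(\theta)=\sum_kh_k\theta_k^2\big/(\sum_kh_k^2b_k^{-4})^{1/2}$. For $h=0$ the test never rejects, and we put $Q=0$.

**Proposition 6.1.** *There are $K_0,c_0>0$, depending only on $C_\alpha$ and $\beta$, such that the test (3) detects $\theta$ if $Q(\theta)\ge K_0^2\varepsilon^2$ and misses $\theta$ if $Q(\theta)\le c_0^2\varepsilon^2$. Moreover*
$$Q(\theta)\le\sum_kV_k^{-1/2}\theta_k^2\le|\theta|_*^2. \tag{11}$$

**Proof.** Let $h\neq0$, and divide the statistic by $\varepsilon^2(\sum_kh_k^2b_k^{-4})^{1/2}$. It then has mean $m=Q(\theta)/\varepsilon^2$ and variance at most $2+4m$. Hence $(2+4m)/(m-C_\alpha)^2$ bounds the probability of accepting when $m>C_\alpha$, and the probability of rejecting when $m<C_\alpha$. This bound tends to $0$ as $m\to\infty$, and to $2/C_\alpha^2\le\alpha<1/2$ as $m\to0$. Finally, (11) follows from $\sum_ih_i^2b_i^{-4}\ge h_k^2V_k$ and (10). $\square$

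**Proposition 6.2.** *The test (5) has level $\alpha$. There are positive constants $K=K(\alpha,\beta)$ and $c=c(\alpha)$ such that, for all $v,\varepsilon>0$,*

- *(i) it detects $\theta$ if $|\theta|_w\ge K\varepsilon$;*
- *(ii) it misses $\theta$ if $|\theta|_w\le c\varepsilon$.*

**Proof.** For $\lambda<1/2$ and $\xi\sim\mathcal N(0,1)$ we have $\mathbb Ee^{\lambda(z+\xi)^2}=(1-2\lambda)^{-1/2}e^{\lambda z^2/(1-2\lambda)}$. Taking $\lambda=1/6$ and $\lambda=1/3$ gives
$$\mathbb E\psi(z+\xi)=e^{z^2/4}-1,\qquad\operatorname{Var}\psi(z+\xi)=\tfrac2{\sqrt3}e^{z^2}-e^{z^2/2}\le2e^{z^2}-1.$$
Put $z_k=b_k\theta_k/\varepsilon$ and $G=\Phi_w(\theta/\varepsilon)$. By (8), the independent terms of $U_\varepsilon$ have non negative means with sum at most $G$, and variances with sum at most $1+2G$. The series therefore converges almost surely and in $L^2$. For $G<\alpha^{-1/2}$, Chebyshev's inequality gives
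$$\mathbb P_\theta(U_\varepsilon>\alpha^{-1/2})\le\frac{1+2G}{(\alpha^{-1/2}-G)^2}.$$
The case $G=0$ gives the level. If $|\theta|_w\le c\varepsilon$ with $c\le1$, then $G\le c^2$ by (10). This proves (ii) for small $c$.

For (i), choose $z_0=z_0(\beta)>0$ such that $\mathbb P(|\xi|>z_0/2)\le\beta/8$ and $\psi(z/2)\ge e^{z^2/48}$ for $|z|\ge z_0$. The set $J=\{k:|z_k|>z_0\}$ is finite. Put
$$M=\sum_{k\notin J}w_k(e^{z_k^2/4}-1),\qquad S=\sum_{k\in J}w_ke^{z_k^2/48},\qquad S'=\sum_{k\in J}w_ke^{z_k^2/48}\mathbf 1_{\{|\xi_k|>z_0/2\}}.$$
The part of $U_\varepsilon$ indexed outside $J$ has mean $M$ and variance at most $2e^{z_0^2}$. With probability at least $1-\beta/2$ it is at least $M-s_0$, where $s_0^2=4e^{z_0^2}/\beta$.

If $k\in J$ and $|\xi_k|\le z_0/2$, then $\psi(z_k+\xi_k)\ge\psi(z_k/2)\ge e^{z_k^2/48}$. In every case $\psi\ge-1$. So the part of $U_\varepsilon$ indexed by $J$ is at least $S-2S'$. By Markov's inequality, $S'\le S/4$ with probability at least $1-\beta/2$.

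Hence $U_\varepsilon\ge(M+S)/2-s_0$ with probability at least $1-\beta$. If $K^2\ge48$ and $|\theta|_w\ge K\varepsilon$, then
$$M+S\ge\Phi_w\big(\theta/(\sqrt{48}\,\varepsilon)\big)\ge\frac{K^2}{48}\,\Phi_w\big(\theta/(K\varepsilon)\big)\ge\frac{K^2}{48}.$$
Any $K$ with $K^2>96(s_0+\alpha^{-1/2})$ is therefore suitable. $\square$

**Lemma 6.1.** *Suppose that, for every $\varepsilon$, the test $\Delta_\varepsilon$ detects no signal with $|\theta|_*\le C\varepsilon$. Then $MS^{dec}(\Delta,r)\subset\mathcal H^{dec}_r(C)$ for every rate $r$.*

**Proof.** Let $\zeta\ne0$ be a tail of an element of $MS^{dec}(\Delta,r)$. It is not detected at the noise level $\varepsilon=|\zeta|_*/C$, so $\|\zeta\|<r_\varepsilon$. $\square$

**Lemma 6.2.** *If $\zeta\in\ell_2\setminus\{0\}$ vanishes at every $k$ with $V_k\le v$, then*
$$|\zeta|_w\ge\frac{|\zeta|_*}{\sqrt2}\,\min\Big(1,\frac{v^{1/4}|\zeta|_*}{\|\zeta\|}\Big).$$

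**Proof.** Let $\eta=|\zeta|_*$ and $x_k=b_k^2\zeta_k^2/\eta^2$. By (9), $\eta^2=\sum_k\zeta_k^2V_k^{-1/2}\phi(x_k)$. On the support of $\zeta$ we have $V_k^{-1}\le2w_kb_k^2/\sqrt v$. The Cauchy–Schwarz inequality and (9) then give
$$\eta^4\le\|\zeta\|^2\sum_k\zeta_k^2V_k^{-1}\phi(2x_k)\le\frac{\|\zeta\|^2\eta^2}{\sqrt v}\,\Phi_w\big(\sqrt2\,\zeta/\eta\big).$$
If $|\zeta|_w\ge\eta/\sqrt2$, there is nothing to prove. Otherwise (10) bounds the last factor by $2|\zeta|_w^2/\eta^2$, and the claim follows. $\square$

Our lower bounds use the classical second moment method (Baraud, 2002; Ingster and Suslina, 2003). Fix $\tau=\tau(\alpha)\in(0,1)$ such that $e^{\tau^2}-1<(1/2-\alpha)^2$.

**Lemma 6.3.** *Let $\Delta_\varepsilon$ have level $\alpha$. The set of signals that it misses is open in $\ell_2$. Let $\theta',\theta''$ be independent and identically distributed random signals with bounded norm, and suppose that*
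$$\mathbb E\exp\big(\langle b\theta',b\theta''\rangle/\varepsilon^2\big)\le e^{\tau^2}. \tag{12}$$
*Then $\Delta_\varepsilon$ misses $\theta'$ with positive probability.*

**Proof.** The total variation distance between $\mathbb P_\theta$ and $\mathbb P_\zeta$ is at most $b_1\|\theta-\zeta\|/\varepsilon$, which gives openness. The left side of (12) is the second moment under $\mathbb P_0$ of the likelihood ratio of the mixture $\mathbb E\,\mathbb P_{\theta'}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathbb P_{\theta'}(\Delta_\varepsilon=1)\le\alpha+(e^{\tau^2}-1)^{1/2}<1/2.\qquad\square$$

### 6.2 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Take $C_1=2K^2$. The first inclusion is immediate. The set $\mathcal W^{dec}_{r,D}(C_1)$ contains the tails of its elements. It is therefore enough to show that any element $\theta$ with $\|\theta\|\ge r_\varepsilon$ is detected.

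Let $J$ consist of the indices $k\le D_\varepsilon$ and of those with $b_k^2\theta_k^2>C_1\varepsilon^2\log(V_k/v)$. Then $\sum_{k\in J}\theta_k^2>C_1\varepsilon^2\sqrt v$. For $k\in J$, the bound $\phi(x)\ge e^{x/2}$ gives
$$\phi\big(b_k^2\theta_k^2/(K\varepsilon)^2\big)\ge\max(1,V_k/v)\ge\frac{v+V_k}{2v}.$$
By (9),
$$\Phi_w\big(\theta/(K\varepsilon)\big)\ge\frac{1}{2K^2\varepsilon^2\sqrt v}\sum_{k\in J}\theta_k^2\ge1.$$
So $|\theta|_w\ge K\varepsilon$, and Proposition 6.2(i) applies. $\square$

**Proof of Theorem 3.2.** Take $L=K/\sqrt\delta\ge\sqrt2K$, and take $c$ from Proposition 6.2. By (8), $|\cdot|_w\le|\cdot|_*$. Proposition 6.2(ii) and Lemma 6.1 thus give $MS^{dec}(\Delta^{EP},Rr)\subset\mathcal H^{dec}_{Rr}(c)$ for every $R$. We claim that
$$\mathcal H^{dec}_{Rr}(L)\subset MS^{dec}\big(\Delta^{EP},(1+\delta)R^2r\big)\qquad\text{for all }R\ge1. \tag{13}$$
By (2), the union $\bigcup_{R\ge1}\mathcal H^{dec}_{Rr}(C)$ does not depend on $C$. The two families of inclusions therefore prove the theorem.

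To prove (13), let $\theta\in\mathcal H^{dec}_{Rr}(L)$ and suppose that $\|\theta^{(-n)}\|\ge(1+\delta)R^2r_\varepsilon$. Put $D=\#\{k\ge1:V_k\le v\}$, which is finite, and $\zeta=\theta^{(-\max(n,D))}$.

*First case: $\|\zeta\|<R^2r_\varepsilon$.* Then $\sum_{n<k\le D}\theta_k^2\ge2\delta r_\varepsilon^2$. For $k\le D$ we have $w_kb_k^2\ge1/(2\sqrt v)$. By (10),
$$|\theta^{(-n)}|_w^2\ge\delta r_\varepsilon^2/\sqrt v=K^2\varepsilon^2.$$

*Second case: $\|\zeta\|\ge R^2r_\varepsilon$.* Let $\eta=|\zeta|_*/L$. Since $\zeta$ is a tail of $\theta$,
$$R^2r_\varepsilon\le\|\zeta\|\le Rr_\eta.$$
As $r$ is strictly increasing, $\eta\ge\varepsilon$. Regularity then gives $r_\eta/\eta\le r_\varepsilon/\varepsilon$. It follows that
$$\eta\ge\varepsilon\,\frac{r_\eta}{r_\varepsilon}\ge R\varepsilon\qquad\text{and}\qquad\frac{v^{1/4}|\zeta|_*}{\|\zeta\|}\ge\frac{r_\varepsilon}{\varepsilon}\,\frac{\eta}{Rr_\eta}\ge\frac1R.$$
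Lemma 6.2 yields $|\theta^{(-n)}|_w\ge|\zeta|_w\ge L\eta/(\sqrt2R)\ge K\varepsilon$.

In both cases $\theta^{(-n)}$ is detected, by Proposition 6.2(i). $\square$

### 6.3 Proof of Proposition 3.1

Let $f_k$ be smooth functions on $[0,\infty)$ with $f_k(0)=0$, such that $f'_k(\lambda)$ is non negative and non increasing in $k$. Then
$$\sum_kf_k(|\theta_k|)=\int_0^\infty\sum_kf'_k(\lambda)\mathbf 1_{\{|\theta_k|>\lambda\}}\,d\lambda.$$
By Abel summation, this quantity is non decreasing for the relation $\succeq$. This applies to $Q$. It also applies to $\Phi_w(\cdot/\eta)$, for which
$$f'_k(\lambda)=\frac{2\lambda}{\eta^2}\,\frac{\sqrt v}{v+V_k}\,e^{b_k^2\lambda^2/\eta^2}.$$
Hence $|\cdot|_w$ is non decreasing for $\succeq$.

If $\Delta^{EP}_\varepsilon$ detects $\theta$ and $\theta'\succeq\theta$, then $|\theta'|_w\ge|\theta|_w>c\varepsilon$. So $(K/c)\theta'$ is detected. For quadratic procedures, the same argument with Proposition 6.1 gives $\kappa=K_0/c_0$. $\square$

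### 6.4 Proof of Theorem 3.3

**Examples of (H).** If $(b_k)$ is log-convex, put $\rho=b_{k+1}/b_k$. Then $b_k\le\rho^db_{k-d}$ for $d<k$, so $N_k(1-\rho^4)\le1$. For an integer $0\le d\le N_k/2$ we get
$$(b_{k+d}/b_k)^4\ge\rho^{4d}\ge1-d(1-\rho^4)\ge1/2.$$
So (H) holds with $A=2$. If $(b_k)$ is log-concave and not constant, its successive ratios are eventually bounded away from $1$. Then $N_k$ is bounded, and (H) holds with any $A>\sup_kN_k$. Finally, changing $b_k$ by bounded factors changes $N_k$ by bounded factors, and so only changes $A$.

**Blocks.** Given $n\ge0$, we partition $\{k>n\}$ into blocks $B_j=\{k_j,\dots,k_{j+1}-1\}$, where
$$k_1=n+1,\qquad m_j=\max\big(1,\lfloor N_{k_j}/A\rfloor\big),\qquad k_{j+1}=k_j+m_j.$$
Put $\bar b_j=b_{k_j}$. We have $N_{k_j}\le2Am_j$, and $N_l\le N_k+l-k$ for $l\ge k$. Thus $N_k\le3Am_j$ for $k_j\le k\le k_{j+1}$. Together with (H) and $m_j\le k_j$, this gives
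$$N_k\le3Am_j,\qquad\bar b_j\le Ab_k,\qquad k<2k_j\qquad(k\in B_j), \tag{14}$$
$$m_{j+1}\le3m_j,\qquad\text{and}\qquad\bar b_j\le A\bar b_{j+1}\ \text{ if }m_{j+1}\ge2. \tag{15}$$
For the last assertion, note that $N_{k_j}<A$ would imply $N_{k_{j+1}}<2A$ and $m_{j+1}=1$. Hence $N_{k_j}\ge A$, so $m_j\le N_{k_j}/A$ and (H) applies.

A *block rearrangement* changes signs and permutes the coefficients within each block. By (14) it is a local rearrangement. Also by (14),
$$\Gamma(\theta):=\sum_jm_j^{-1/2}\sum_{k\in B_j}\big(e^{\bar b_j^2\theta_k^2}-1\big)\le\sqrt{3A}\;\Phi_*(A\theta). \tag{16}$$

**Lemma 6.4.** *Let $\zeta\in\ell_2$ vanish on $\{1,\dots,n\}$ and satisfy $\Gamma(\zeta/\varepsilon)\le\tau$. Then every test $\Delta_\varepsilon$ of level $\alpha$ misses some block rearrangement of $\zeta$.*

**Proof.** Let $\theta'$ and $\theta''$ be block rearrangements of $\zeta$ in which all signs and permutations are independent and uniform. By independence and dominated convergence, the left side of (12) is a product over the blocks. We use the inequality
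$$\cosh(xy)-1=\sum_{i\ge1}\frac{x^{2i}y^{2i}}{(2i)!}\le(e^{x^2}-1)(e^{y^2}-1).$$
Fix $j$, and write $m=m_j$, $f_k=e^{\bar b_j^2\zeta_k^2/\varepsilon^2}-1$ and $F_j=\sum_{k\in B_j}f_k$. After averaging over the signs, the factor of $B_j$ is at most
$$\mathbb E\prod_{k\in B_j}\big(1+f_{\pi(k)}f_{\pi'(k)}\big)=\sum_{S\subset B_j}\Big(\mathbb E\prod_{k\in S}f_{\pi(k)}\Big)^2,$$
where $\pi,\pi'$ are independent uniform permutations of $B_j$.

The inner expectation is the elementary symmetric mean of order $|S|$ of the $f_k$. By Maclaurin's inequality it is at most $(F_j/m)^{|S|}$. The factor is therefore at most $(1+F_j^2/m^2)^m\le\exp(F_j^2/m)$. Since $\sum_jF_j^2/m_j\le\Gamma(\zeta/\varepsilon)^2\le\tau^2$, Lemma 6.3 applies. $\square$

A block rearrangement can move coefficients to higher frequencies, where monotonicity gives no information. The next lemma deals with this at the price of a constant.

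**Lemma 6.5.** *Take $n=0$. For every $\theta\in\ell_2$ there is $\tilde\theta\in\ell_2$ such that every block rearrangement $\theta'$ of $\tilde\theta$ satisfies $\theta'\succeq\theta$, and $\Gamma(t\tilde\theta)\le9\,\Gamma(At\theta)$ for all $t>0$.*

**Proof.** Note that $m_1=1$. For $\lambda>0$, let $\nu_j=\nu_j(\lambda)=\#\{k\in B_j:|\theta_k|>\lambda\}$, and define
$$\tilde\nu_j=\begin{cases}m_j&\text{if }m_j\ge2\text{ and }\nu_{j-1}+\nu_j>m_{j-1},\\ \min\big(m_j,\ \nu_j+\nu_{j+1}\mathbf 1_{\{m_{j+1}\ge2\}}\big)&\text{otherwise.}\end{cases}$$
As a function of $\lambda$, $\tilde\nu_j$ takes values in $\{0,\dots,m_j\}$, is non increasing and right-continuous, and vanishes for large $\lambda$. So there are non negative numbers $(\tilde\theta_k)_{k\in B_j}$ such that $\tilde\nu_j(\lambda)=\#\{k\in B_j:\tilde\theta_k>\lambda\}$ for all $\lambda>0$.

Let $\theta'$ be a block rearrangement of $\tilde\theta$. Fix $\lambda>0$ and $l\in B_j$. We always have $\tilde\nu_i\ge\nu_i$. If $\nu_j=0$ or $\tilde\nu_j=m_j$, the inequality defining $\theta'\succeq\theta$ at $(l,\lambda)$ follows at once.

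Otherwise $1\le\nu_j\le\tilde\nu_j<m_j$. Then $m_j\ge2$, $j\ge2$ and $\nu_{j-1}+\nu_j\le m_{j-1}$. This implies $\tilde\nu_{j-1}\ge\nu_{j-1}+\nu_j$. Hence $\sum_{i<j}\tilde\nu_i\ge\sum_{i\le j}\nu_i$, and the inequality holds again.

We turn to the size of $\tilde\theta$. In the first case of the definition, $\tilde\nu_j\le(m_j/m_{j-1})(\nu_{j-1}+\nu_j)$. Put $d_j=m_j^{-1/2}\nu_j$ and $d_0=\nu_0=0$. By (15), in both cases
$$\tilde\nu_j\le3(\nu_{j-1}+\nu_j+\nu_{j+1}),\qquad m_j^{-1/2}\tilde\nu_j\le3\big(d_{j-1}+d_j+d_{j+1}\mathbf 1_{\{m_{j+1}\ge2\}}\big).$$
The first bound, integrated against $2\lambda\,d\lambda$, gives $\|\tilde\theta\|^2\le9\|\theta\|^2$. Next,
$$\Gamma(t\theta)=\sum_j\int_0^\infty d_j(\lambda)\,g(t\bar b_j,\lambda)\,d\lambda,\qquad g(x,\lambda)=2x^2\lambda e^{x^2\lambda^2},$$
and $g$ is increasing in $x>0$. Integrate the second bound against $g(t\bar b_j,\lambda)\,d\lambda$ and sum over $j$. We have $\bar b_j\le\bar b_{j-1}$, and $\bar b_j\le A\bar b_{j+1}$ when $m_{j+1}\ge2$. Each of the three resulting sums is therefore at most $3\Gamma(At\theta)$. $\square$

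We can now prove the theorem, with $c_A=\big(\tau/(16A^5)\big)^{1/2}$.

**Item 1.** Suppose that $|\theta|_*\le c_A\varepsilon/\kappa$. By Lemma 6.5, (16) and (10),
$$\Gamma(\kappa\tilde\theta/\varepsilon)\le9\sqrt{3A}\,\Phi_*(A^2\kappa\theta/\varepsilon)\le9\sqrt{3A}\,A^4c_A^2\le\tau.$$
By Lemma 6.4, $\Delta_\varepsilon$ misses $\kappa\theta'$ for some block rearrangement $\theta'$ of $\tilde\theta$. Since $\theta'\succeq\theta$ and $\Delta$ is monotone, $\Delta_\varepsilon$ does not detect $\theta$. Lemma 6.1 gives the first inclusion. Applying it to the rates $Rr$ and using Theorem 3.2 gives the second.

**Item 2.** By Theorem 3.2, $\theta\notin\mathcal H_r$. In particular, $\theta$ has infinite support. Put $\varepsilon(n)=|\theta^{(-n)}|_*/c_A$. By (2), the ratios $\|\theta^{(-n)}\|/r_{\varepsilon(n)}$ are unbounded. For the blocks starting at $n+1$, (16) and (10) give $\Gamma(\theta^{(-n)}/\varepsilon(n))\le\tau$.

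Set $n'_0=0$. For $i\ge1$, choose $n_i\ge n'_{i-1}$ such that $\|\theta^{(-n_i)}\|\ge i\,r_{\varepsilon(n_i)}$. By Lemma 6.4, with the blocks starting at $n_i+1$, the test $\Delta_{\varepsilon(n_i)}$ misses a block rearrangement $\zeta^i$ of $\theta^{(-n_i)}$. The missed signals form an open set. We can thus choose $n'_i>n_i$, at the end of one of these blocks, so that this test misses every signal within distance $2\|\theta^{(-n'_i)}\|$ of $\zeta^i$.

Let $\theta'$ equal $\zeta^i$ on $(n_i,n'_i]$ for each $i$, and equal $\theta$ elsewhere. It is a local rearrangement of $\theta$. The sequences $\theta'^{(-n_i)}$ and $\zeta^i$ agree up to $n'_i$, and beyond $n'_i$ both have norm $\|\theta^{(-n'_i)}\|$. Hence $\Delta_{\varepsilon(n_i)}$ misses $\theta'^{(-n_i)}$, whose norm is $\|\theta^{(-n_i)}\|\ge i\,r_{\varepsilon(n_i)}$. So $\theta'\notin MS^{dec}(\Delta,ir)$ for every $i$. $\square$

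### 6.5 Proof of Proposition 4.1

Let $\Delta$ be quadratic, $\theta\in MS^{dec}(\Delta,Rr)$ and $\zeta=\theta^{(-n)}\ne0$. By Proposition 6.1, $\zeta$ is missed at the noise level $\varepsilon=V_{n+1}^{-1/4}\|\zeta\|/c_0$. Therefore
$$\|\zeta\|<R\big(V_{n+1}^{-1/4}\|\zeta\|/c_0\big)^\gamma. \tag{17}$$
This bounds $V_{n+1}^{q/4}\|\zeta\|$ uniformly in $n$, so $\theta\in\mathcal F_\gamma$.

Conversely, suppose that $\|\theta^{(-n)}\|\le MV_{n+1}^{-q/4}$ for all $n$, and take $D=D_\varepsilon$ as in the statement. Then $\|\theta^{(-D)}\|\le Mr_\varepsilon$ and $\varepsilon^2\sqrt{V_D}\le r_\varepsilon^2$. If $\|\theta^{(-n)}\|^2\ge(M^2+K_0^2)r_\varepsilon^2$, then $n<D$ and
$$\sum_{n<k\le D}\theta_k^2\ge K_0^2\varepsilon^2\sqrt{V_D}.$$
So $\Delta^{IP}_\varepsilon$ detects $\theta^{(-n)}$. This proves that $\mathcal M(\Delta^{IP},r)=\mathcal F_\gamma$. Finally, $\mathcal M(\Delta^{IP},r)\subset\mathcal H_r$ by Proposition 6.1 and Lemma 6.1. $\square$

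### 6.6 Proof of Theorem 4.1

We write $(e_k)$ for the canonical basis of $\ell_2$, and use the identity $1/\gamma=1+1/q$.

**(a) implies (b) and (c).** By Lemma 6.3 with a deterministic signal, every test of level $\alpha$ misses $\zeta$ when $\|b\zeta\|\le\tau\varepsilon$. For $\zeta=\theta^{(-n)}$,
$$\|b\zeta\|\le b_{n+1}\|\zeta\|\le(\sup_kN_k)^{1/4}\,V_{n+1}^{-1/4}\|\zeta\|.$$
Thus (17) holds for every procedure, with $c_0$ replaced by $\tau(\sup_kN_k)^{-1/4}$. Every maxispace, including $\mathcal H_r$, is therefore contained in $\mathcal F_\gamma$. Proposition 4.1 now gives (b), (c) and the last assertion.

**If (a) fails, so does (b).** By (6), $|e_k|_*=b_k/\sqrt{\log(1+\sqrt{N_k})}$. Choose $k_1<k_2<\cdots$ such that $N_{k_i}$ is increasing and
$$V_{k_i}^{1/4}|e_{k_i}|_*=\frac{N_{k_i}^{1/4}}{\sqrt{\log(1+\sqrt{N_{k_i}})}}\ge4^i.$$
Let $g_i=(2^{-i}|e_{k_i}|_*)^q$ and $\theta=\sum_ig_ie_{k_i}$. Then $g_{i+1}\le2^{-q}g_i$. The tail $\zeta$ whose support starts at $k_i$ satisfies
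$$\|\zeta\|\le\frac{g_i}{1-2^{-q}},\qquad|\zeta|_*\ge g_i|e_{k_i}|_*\ge g_i^{1/\gamma}.$$
Hence $\theta\in\mathcal H_r$. But $V_{k_i}^{q/4}\|\zeta\|\ge2^{iq}$, so $\theta\notin\mathcal F_\gamma$.

**If (a) fails, so does (c).** We use the fact that any test overlooks a spike at one of many possible positions. The same idea underlies Theorem 2.1 of Kock and Preinerstorfer (2023).

If some $m$ satisfied $b_{k+m}<b_k/2$ for all $k$, we would have $N_k\le m\sum_{j\ge0}16^{-j}$ for all $k$. So there are arbitrarily long intervals on which $b$ varies by a factor at most $2$. Discarding their first points, we may take them arbitrarily far to the right.

Let $\Delta$ be any procedure. We construct positive numbers $g_i,\rho_i,\varepsilon_i$ and indices $k_i$ by induction, starting from $k_0=0$. At step $i$, choose $\delta_i\in(0,1/i]$ such that
$$(\delta_ib_1)^q\le2^{-i}\min(g_l,\rho_l)\qquad\text{for all }1\le l<i.$$
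Let $z_i=2i^{1/\gamma}/\delta_i$. Choose an interval $I_i$ as above, to the right of $k_{i-1}$, with $|I_i|\ge e^{z_i^2}/\tau^2$. Put
$$\underline b_i=\min_{k\in I_i}b_k,\qquad g_i=(\delta_i\underline b_i)^q,\qquad\varepsilon_i=(g_i/i)^{1/\gamma}.$$
Then $b_kg_i/\varepsilon_i\le z_i$ for $k\in I_i$. For the signal $g_ie_k$ with $k$ uniform on $I_i$, the left side of (12) is at most $1+e^{z_i^2}/|I_i|\le e^{\tau^2}$. By Lemma 6.3, there are $k_i\in I_i$ and $\rho_i>0$ such that $\Delta_{\varepsilon_i}$ misses every signal within distance $\rho_i$ of $g_ie_{k_i}$.

Let $\theta=\sum_ig_ie_{k_i}$. By construction, $\sum_{l>i}g_l\le\min(g_i,\rho_i)$. The tail whose support starts at $k_i$ is thus missed by $\Delta_{\varepsilon_i}$. Its norm lies between $g_i=i\,r_{\varepsilon_i}$ and $2g_i$. Hence $\theta\notin\mathcal M(\Delta,r)$.

Now keep only the observations $(y_{k_i})_i$. They form a model of type (1), whose cumulative sums satisfy $V'_i=\sum_{l\le i}b_{k_l}^{-4}\le i\,\underline b_i^{-4}$. Therefore
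$$(V'_i)^{q/4}\,2g_i\le2(i^{1/4}\delta_i)^q\le2.$$
By Proposition 4.1 in this model, $\theta$ belongs to the maxispace of the inverse procedure built on these observations. So the maxispace of $\Delta$ is not the largest. $\square$

### 6.7 Proof of Proposition 4.2

The family of all $\theta'$ with $|\theta'_k|\le|\theta_k|$ contains the tails of its elements. By (13) and the outer inclusion preceding it, the condition in the statement is equivalent to the existence of $R$ such that
$$\|\theta'\|\le R\,|\theta'|_*^\gamma\qquad\text{for all such }\theta'. \tag{18}$$
In this proof we put $v=\varepsilon^{4(\gamma-1)}$, so that $r_\varepsilon^2=\varepsilon^2\sqrt v$.

Suppose that the supremum defining $\mathcal W_\gamma$ is at most $M^2$, and let $\theta'\ne0$ be in the family. Choose $\varepsilon$ such that $\|\theta'\|^2=(M^2+1)r_\varepsilon^2$. The set $J=\{k:|\theta'_k|>u_{k,\varepsilon}\}$ then satisfies $\sum_{k\in J}\theta_k'^2\ge r_\varepsilon^2$. On $J$ we have $\phi(b_k^2\theta_k'^2/\varepsilon^2)\ge\sqrt{V_k/v}$. By (9), $\Phi_*(\theta'/\varepsilon)\ge1$, that is, $|\theta'|_*\ge\varepsilon$. This gives (18) with $R^2=M^2+1$.

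Conversely, assume (18) and fix $\varepsilon$. Take $\theta'_k=\min(|\theta_k|,u_{k,\varepsilon})$, and write $\|\theta'\|=Mr_\varepsilon$. Suppose that $M\ge\sqrt2$. On the support of $\theta'$, the bound $\phi(x)\le e^x$ gives $\phi\big(b_k^2\theta_k'^2/(M\varepsilon)^2\big)\le\sqrt{V_k/v}$. By (9), $\Phi_*(\theta'/(M\varepsilon))\le1$, so $|\theta'|_*\le M\varepsilon$. Then (18) gives $M\le RM^\gamma$. In all cases $M\le\max(\sqrt2,R^{1/(1-\gamma)})$, and so $\theta\in\mathcal W_\gamma$. $\square$

### 6.8 Proof of Proposition 4.3

Here $V_k\asymp k^{1+4t}$, $N_k\asymp k$ and $q(t+1/4)=s$. So $\mathcal F_\gamma$ is defined by $\|\theta^{(-n)}\|\lesssim(n+1)^{-s}$, and it equals $\mathcal B_{s,2}$. The spaces $\mathcal B_{\sigma,p}$ increase with $p$ and decrease with $\sigma$. Moreover $\theta^\circ=\sum_{j\ge1}2^{-j\sigma}e_{2^j}$ lies in $\mathcal B_{\sigma,p}$, and it lies in $\mathcal B_{s,2}$ only if $\sigma\ge s$. This proves the first equivalence.

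Put $\rho=(2-p)/p$. The conditions in the second equivalence read $\sigma\ge s-\rho/4$ and $\sigma>tq=s-q/4$.

*Sufficiency.* Increasing $p$ if necessary and then decreasing $\sigma$, we may assume that $\rho<q$ and $\sigma=s-\rho/4$. Then $\sigma>t\rho$. Let $D=\varepsilon^{-1/(s+t+1/4)}$, so that $r_\varepsilon=D^{-s}$ and $\varepsilon^{4(1-\gamma)}V_k\asymp(k/D)^{1+4t}$.

For some constant $c'>0$, the thresholds $u_{k,\varepsilon}$ vanish on the dyadic block $[2^j,2^{j+1})$ unless $2^j\ge c'D$. On the other blocks, $u_{k,\varepsilon}\lesssim\varepsilon2^{jt}\sqrt{\log(e+2^j/D)}$. We have $\min(x^2,u^2)\le|x|^pu^{2-p}$ for $u>0$. Hence, for $\theta\in\mathcal B_{\sigma,p}$,
$$\sum_k\min(\theta_k^2,u_{k,\varepsilon}^2)\lesssim\varepsilon^{p\rho}\sum_{2^j\ge c'D}2^{-jp(\sigma-t\rho)}\log(e+2^j/D)\lesssim\varepsilon^{p\rho}D^{-p(\sigma-t\rho)}=D^{-2s}.$$
So $\theta\in\mathcal W_\gamma$, and $\mathcal W_\gamma\subset\mathcal H_r$ by Proposition 4.2 and Theorem 3.2.

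*Necessity.* The tail $\zeta$ of $\theta^\circ$ starting at $2^j$ satisfies $\|\zeta\|\ge2^{-j\sigma}$. By the triangle inequality, $|\zeta|_*\lesssim2^{-j(\sigma+t)}j^{-1/2}$. Thus $\theta^\circ\in\mathcal H_r$ forces $\sigma>\gamma(\sigma+t)$, that is, $\sigma>tq$.

Next, place $m=\lceil2^{j/2}\rceil$ coefficients equal to $2^{-j\sigma}m^{-1/p}$ in the $j$-th dyadic block, for every $j$, and set the others to zero. The resulting signal lies in $\mathcal B_{\sigma,p}$. With $\sigma'=\sigma+\rho/4$, its $j$-th block has $\ell_2$ norm of order $2^{-j\sigma'}$, and non zero coefficients of order $2^{-j(\sigma'+1/4)}$. The weights $N_k^{-1/2}$ have a bounded sum over the support of this block, so its norm $|\cdot|_*$ is $O(2^{-j(\sigma'+t+1/4)})$. The same two estimates hold for the tail starting at $2^j$. Membership in $\mathcal H_r$ thus forces $\sigma'\ge\gamma(\sigma'+t+1/4)$, that is, $\sigma'\ge s$. $\square$

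## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Autin, F., Clausel, M., Freyermuth, J.-M. and Marteau, C. (2018). Maxiset point of view for signal detection in inverse problems. arXiv:1803.05875.

Autin, F., Picard, D. and Rivoirard, V. (2006). Large variance Gaussian priors in Bayesian nonparametric estimation: a maxiset approach. *Math. Methods Statist.* 15.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Chhor, J., Mukherjee, R. and Sen, S. (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.

Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.* 11.

Ermakov, M. (2017). On maxispaces of nonparametric tests. arXiv:1708.04985.

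Ermakov, M. (2018). On consistency and inconsistency of nonparametric tests. arXiv:1807.09076.

Ingster, Yu. I., Sapatinas, T. and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *Ann. Statist.* 40.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kerkyacharian, G. and Picard, D. (2002). Minimax or maxisets? *Bernoulli* 8.

Kock, A. B. and Preinerstorfer, D. (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. *Bernoulli* 29. arXiv:2103.11201.

Laurent, B., Loubes, J.-M. and Marteau, C. (2011). Testing inverse problems: a direct or an indirect problem? *J. Statist. Plann. Inference* 141.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* 6.

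Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* 5.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.
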